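\documentclass[a4paper]{scrartcl}
\usepackage{amsthm,amsfonts,amssymb,mathtools,enumitem,hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pE}{\widetilde{\mathbb{E}}}
\renewcommand{\vec}[1]{\mathbf{#1}}
\newcommand{\mat}[1]{\mathbf{#1}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\bth}{\boldsymbol{\theta}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\e}{\mathrm{e}}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\mmse}{mmse}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\setlist[enumerate]{label=\roman*)}

\title{Gaussian Equivalence for Weakly Convex Regularizers and Certified\\ Image-Reconstruction Algorithms}
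\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove a central limit theorem for reconstruction methods whose convexity or stability is certified one unit at a time.
The class contains weakly convex ridge regularizers, input convex neural networks, and layerwise Lipschitz networks of any depth.
Suppose that an image contains a superposition of independent atoms, and that single atoms very rarely stand out in the response of any linear filter.
Then every such method with a moderate stability constant has the same error as on a Gaussian image component with the same covariance.
The size of the method enters only through its logarithm, and the superposition may be far from Gaussian.
For variational denoising, no stability assumption is needed to conclude that the Wiener filter cannot be beaten.
In this model, sparse filter responses are thus necessary for any gain over linear filtering.
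As an application, we show that signals that are sparse in a large incoherent tight frame of $M$ atoms require a regularizer of size $M^{\Theta(1)}$, however structured the frame is.
We also show that the obstruction comes from the certificate: convex ridge regularizers of polynomial size can overcome it if their profiles are left unconstrained.
\end{abstract}

\section{Introduction}\label{sec:Intro}
Many imaging tasks amount to the recovery of an image $\vec x\in\R^d$ from data
\begin{equation}\label{eq:InvProb}
    \vec y=\mat H\vec x+\vec n\in\R^m,
\end{equation}
with a known matrix $\mat H$ and an unknown noise $\vec n$.
A variational method returns
\begin{equation}\label{eq:VarProb}
    \hat{\vec x}\in\argmin_{\vec x\in\R^d}\frac12\|\mat H\vec x-\vec y\|^2+R(\vec x).
\end{equation}
When the regularizer $R$ is learned, its parameters are often constrained so that the objective is provably convex, or so that the map $\vec y\mapsto\hat{\vec x}$ is provably Lipschitz continuous.
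This paper asks which properties of images can be exploited under such constraints.

\subsection{Provably Convex Energies for Denoising}
For $\mat H=\mat I$, the objective in \eqref{eq:VarProb} is convex exactly when $R$ is $1$-weakly convex.
This requirement alone costs nothing, since the posterior mean under white Gaussian noise has such a variational form \cite{Gri2011,GriNik2020}.
The difficulty is to enforce it.
Goujon, Neumayer, and Unser \cite{GNU2024} do so for a field of experts \cite{RotBla2009} with $N_C$ channels.
Their weakly convex ridge regularizer (WCRR) has the form
\begin{equation}\label{eq:WCRR}
    R(\vec x)=\sum_{j=1}^{dN_C}\psi_j(\vec w_j^T\vec x),\qquad \|\mat W\|\le1,\qquad -1\le\psi_j''\le\mu,
\end{equation}
where $\mat W$ has the rows $\vec w_j^T$ and $\mu\geq0$.

Three observations in \cite{GNU2024} motivate the present work.
First, training produces a sparsity prior, although nothing in \eqref{eq:WCRR} asks for one.
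Second, in the convex setting, deep input convex neural networks (ICNNs) \cite{Amos2017} do no better than ridges \cite{GouNeuBoh2023}.
Third, the proximal denoiser of \cite{HurLec2022}, for which the constraint is only promoted during training, is better by up to $0.5$\,dB.
The authors read this as a sign that provably convex methods might be improved further.
We show that, for a broad family of image models, all the usual ways to obtain a guarantee meet the same obstruction.

\subsection{Known Limits of Constrained Architectures}
\paragraph{Approximation}
Sums of convex ridge functions are not dense among convex functions.
This has led to universal polyhedral regularizers \cite{UnsDuc2025} and to multivariate potentials \cite{DucUns2025}.
For Lipschitz-constrained networks, similar defects of the ReLU have led to richer activations \cite{Anil2019,NGBU2023}.
These results concern density and do not bound the reconstruction error at a given size.

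\paragraph{Extended Formulations}
Yannakakis \cite{Yan1991} related the size of a linear program to nonnegative factorizations of its slack matrix.
Fawzi \cite{Faw2021} combined this with hypercontractivity to show that polyhedral approximations of the semidefinite cone need superpolynomial size.
Hertrich and Loho \cite{HerLoh2024} transferred bounds of this kind to piecewise-linear ICNNs, see also \cite{HerSta2026}.
Brown-Cohen and Raghavendra \cite{BroRag2020} obtained average-case bounds for constraint satisfaction by pseudo-calibration \cite{Barak2019}.
Each of these works treats particular hard problems.
We borrow from them the idea of testing a nonnegative factorization against a signed density.

\paragraph{Gaussian Universality}
Lindeberg's replacement method gives invariance principles for low-degree polynomials \cite{MOO2010}.
Central limit theorems are also known for polytopes, with a polylogarithmic dependence on the number of facets \cite{HKM2012,CCK2017}.
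They do not allow for hidden variables, which can create exponentially many facets.
The universality results for convex estimators in \cite{OymTro2018,MonSae2022} replace the measurement or feature matrix by a Gaussian one.
Here, $\mat H$ is fixed and the image is replaced.

\subsection{Outline and Main Contributions}
Section~\ref{sec:Cert} defines certified methods and shows that the usual constrained architectures are of this type.
The main results are the following.
\begin{itemize}
    \item \textbf{Gaussian equivalence}: In Section~\ref{sec:Equiv}, we prove that a certified method has almost the same error on a superposition of independent atoms as on its Gaussian counterpart (Theorem~\ref{thm:Main}).
    Besides a common covariance, the only assumption on the atoms is a Lindeberg condition on one-dimensional filter responses.
    There is no dependence on the dimension or on the depth.
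    To our knowledge, no such result was known, even for linear programs.
    The main tool is a signed coupling that is positive up to an exponentially small error (Proposition~\ref{pr:Pos}).
    \item \textbf{Denoising}: In Section~\ref{sec:Denoising}, we deduce that WCRRs, ICNNs, and convex multivariate fields of experts cannot improve on the Wiener filter for these images (Theorem~\ref{thm:Wiener}).
    For incoherent dictionaries, the resulting size bound is tight up to a power (Corollary~\ref{cor:Dict}).
    The bound fails for ridge regularizers that are convex but not certified (Proposition~\ref{pr:Uncert}).
    \item \textbf{Inverse problems}: In Section~\ref{sec:Inverse}, we treat arbitrary $\mat H$, for strongly convex objectives and for gradient descent on the non-convex WCRR objective over a bounded time.
\end{itemize}
Section~\ref{sec:Conclusion} states the limitations.

Throughout, $\|\cdot\|$ is the Euclidean or spectral norm, $\|\cdot\|_F$ is the Frobenius norm, and $\|X\|_p=(\E\|X\|^p)^{1/p}$.
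We write $t_-=\max(-t,0)$.
All functions are Borel, and $C$ denotes absolute constants that may change from line to line.

\section{Certified Reconstruction Methods}\label{sec:Cert}
A Lipschitz bound for a network is usually proved by adding up many inequalities, each of which involves only a few of its internal variables.
We retain this feature and nothing else.
\begin{definition}\label{def:Cert}
A \emph{$k$-kernel} is an everywhere nonnegative function of the form $\kappa(\vec y,\vec y')=\sum_{i=1}^kf_i(\vec y)g_i(\vec y')$, where the factors may have any sign.
A map $D\colon\R^m\to\R^d$ is \emph{$(L,N,k)$-certified} if there are $k$-kernels $\kappa_1,\dots,\kappa_N$ such that
\begin{equation}\label{eq:Cert}
    \|D(\vec y)-D(\vec y')\|^2+\sum_{j=1}^N\kappa_j(\vec y,\vec y')=L^2\|\vec y-\vec y'\|^2\quad\text{for all }\vec y,\vec y'\in\R^m.
\end{equation}
\end{definition}
In this section, we abbreviate $\Delta f=f(\vec y)-f(\vec y')$.
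A square $(\Delta f)^2$ is a $3$-kernel.
Hence, a positive semidefinite quadratic form in $n$ increments is a sum of $n$ such kernels.

\begin{lemma}\label{lm:Calculus}
Let $k\geq3$.
\begin{enumerate}
    \item An affine map on $\R^m$ whose linear part has norm at most $L$ is $(L,m,3)$-certified.
    \item A map that splits its input into $N$ groups of $K$ coordinates, and applies an $L$-Lipschitz function $\R^K\to\R^K$ to each, is $(L,N,2K+2)$-certified.
    \item Let $D_i$ be $(L_i,N_i,k)$-certified with $L_i>0$. Then $D_2\circ D_1$ is $(L_1L_2,N_1+N_2,k)$-certified. If both map $\R^m$ to $\R^d$, then $D_1+D_2$ is $(L_1+L_2,N_1+N_2+d,k)$-certified.
\end{enumerate}
\end{lemma}
\begin{proof}
In i), the missing term in \eqref{eq:Cert} is a positive semidefinite form in $\Delta\vec y$.
In ii), a group $\vec t$ with function $\varphi$ contributes $L^2\|\Delta\vec t\|^2-\|\Delta\varphi\|^2\geq0$, which expands into $2K+2$ products.
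For the composition, evaluate the identity for $D_2$ at $(D_1(\vec y),D_1(\vec y'))$ and insert the one for $D_1$.
For the sum, use
\begin{equation*}
\begin{split}
    &\|\Delta D_1+\Delta D_2\|^2+\bigl\|\sqrt{L_2/L_1}\,\Delta D_1-\sqrt{L_1/L_2}\,\Delta D_2\bigr\|^2\\
    &\qquad=(L_1+L_2)\bigl(\|\Delta D_1\|^2/L_1+\|\Delta D_2\|^2/L_2\bigr).\qedhere
\end{split}
\end{equation*}
\end{proof}
Thus, a spectrally normalized network of any depth is certified, with $N$ proportional to its number of neurons and with $L$ equal to the product of the layer bounds.
The semidefinite certificates with one multiplier per neuron in \cite{Faz2019} also have the form \eqref{eq:Cert}.
We turn to variational methods.

\begin{definition}\label{def:Energy}
A closed proper convex function $F$ on $\R^d$ is an \emph{$(N,K)$-energy} if
\begin{equation}\label{eq:Energy}
    F(\vec x)=\min_{\vec z}\sum_{j=1}^Nf_j(\mat W_j\vec x+\mat V_j\vec z),
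\end{equation}
where the $f_j\colon\R^K\to\R\cup\{+\infty\}$ are closed, proper, and convex, the dimension of $\vec z$ is arbitrary, and the minimum is attained.
We require the standard qualification: for some $(\vec x,\vec z)$, the argument of each $f_j$ lies in its domain, and in the relative interior of its domain if $f_j$ is not polyhedral.
\end{definition}
Adding a convex quadratic function costs $d$ terms.
The main examples follow.
\begin{itemize}
    \item \textbf{WCRRs}: For $R$ as in \eqref{eq:WCRR}, we have
    \begin{equation*}
        R(\vec x)+\tfrac12\|\vec x\|^2=\sum_j\bigl(\psi_j+\tfrac12(\cdot)^2\bigr)(\vec w_j^T\vec x)+\tfrac12\vec x^T(\mat I-\mat W^T\mat W)\vec x.
    \end{equation*}
    This is the decomposition by which weak convexity is proved in \cite{GNU2024}. It exhibits an $((N_C+1)d,1)$-energy.
    \item \textbf{ICNNs}: Consider $N$ neurons $z_i=\varphi_i(\vec w_i^T\vec x+\sum_{j<i}a_{ij}z_j+c_i)$ with $a_{ij}\geq0$ and any convex non-decreasing $\varphi_i\colon\R\to\R$, followed by a nonnegative output layer.
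    By induction on $i$, the forward pass is the smallest $\vec z$ that satisfies these relations with ``$\geq$'' in place of ``$=$'', see also \cite{Amos2017}.
    The inequalities can be met strictly, so the network is an $(N+1,2)$-energy.
    \item \textbf{Other regularizers}: Isotropic total variation and convex multivariate fields of experts have the form \eqref{eq:Energy} with a small $K$.
    The synthesis penalty $\min\{\sum_j|z_j|\colon\sum_{j=1}^Mz_j\vec a_j=\vec x\}$ is an $(M+d,1)$-energy.
\end{itemize}

\begin{proposition}\label{pr:EnergyCert}
For an $(N,K)$-energy $F$ and $\alpha>0$, the map
\begin{equation}\label{eq:Dalpha}
    D_\alpha(\vec y)=\argmin_{\vec x\in\R^d}F(\vec x)+\frac\alpha2\|\vec x\|^2-\vec y^T\vec x
\end{equation}
is $(1/\alpha,N+d,2K+2)$-certified.
\end{proposition}
\begin{proof}
Let $\vec x=D_\alpha(\vec y)$ and $\vec v=\vec y-\alpha\vec x\in\partial F(\vec x)$.
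Take a minimizer $\vec z$ in \eqref{eq:Energy} and set $\vec t_j=\mat W_j\vec x+\mat V_j\vec z$.
Then $(\vec v,\vec 0)$ is a subgradient of the sum in \eqref{eq:Energy} at $(\vec x,\vec z)$.
By the sum and chain rules \cite[Theorems~23.8 and~23.9]{Roc1970}, there are $\vec u_j\in\partial f_j(\vec t_j)$ with $\sum_j\mat W_j^T\vec u_j=\vec v$ and $\sum_j\mat V_j^T\vec u_j=\vec 0$.
These conditions define a closed set of tuples $(\vec y,\vec z,\vec u_1,\dots,\vec u_N)$, so $\vec z$ and the $\vec u_j$ can be chosen as Borel functions of $\vec y$ \cite[Chapter~14]{RocWet1998}.
We obtain $\Delta\vec x^T\Delta\vec v=\sum_j\Delta\vec t_j^T\Delta\vec u_j$, and hence
\begin{equation}\label{eq:EnergyCert}
    \|\Delta\vec x\|^2+\frac2\alpha\sum_{j=1}^N\Delta\vec t_j^T\Delta\vec u_j+\frac1{\alpha^2}\|\Delta\vec v\|^2=\frac1{\alpha^2}\|\Delta\vec y\|^2.
\end{equation}
Each $\Delta\vec t_j^T\Delta\vec u_j$ is nonnegative because $\partial f_j$ is monotone, and it expands into $2K+2$ products.
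\end{proof}

\section{Gaussian Equivalence for Superpositions of Atoms}\label{sec:Equiv}
\subsection{Image Model and Main Result}
Let $\bxi_1,\dots,\bxi_r\in\R^p$ be independent random vectors with mean zero and covariance $\mat I$, and let $\vec g\sim\mathcal N(\vec 0,\mat I_p)$.
For a fixed $\mat A\in\R^{d\times p}$, we compare the two images
\begin{equation}\label{eq:Model}
    \vec x=\vec x_0+\mat A\vec s,\quad \vec s=\frac1{\sqrt r}\sum_{l=1}^r\bxi_l,\qquad\text{and}\qquad\tilde{\vec x}=\vec x_0+\mat A\vec g.
\end{equation}
After whitening, any sum of independent centered atoms with a common covariance has the form $\mat A\vec s$.
Its covariance is $\boldsymbol\Sigma=\mat A\mat A^T$.
The background $\vec x_0$ and the noise $\vec n$ may have any joint law with finite second moments, provided that they are independent of the $\bxi_l$ and of $\vec g$.

\begin{definition}\label{def:Diffuse}
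For $b,\ell\geq1$, the atoms are \emph{$(b,\ell)$-diffuse} if
\begin{equation}\label{eq:Diffuse}
    \E\bigl[(\bth^T\bxi_l)^4\,\ind\{|\bth^T\bxi_l|>b\}\bigr]\le\e^{-\ell}\quad\text{for all $l$ and all unit vectors }\bth\in\R^p.
\end{equation}
\end{definition}
This is a Lindeberg condition.
If a filter is scaled so that its response to $\mat A\vec s$ has unit variance, then a given atom rarely contributes more than $b/\sqrt r$ to this response.
Note that \eqref{eq:Diffuse} implies
\begin{equation}\label{eq:Moments}
    \E|\bth^T\bxi_l|^3\le2b,\qquad\E(\bth^T\bxi_l)^4\le2b^2.
\end{equation}

\begin{theorem}\label{thm:Main}
There is an absolute constant $C_0$ with the following property.
Let $0<\epsilon\le1$ and $N,k\geq1$, and assume that the atoms are $(b,\ell)$-diffuse with
\begin{equation}\label{eq:Hyp}
    \ell\geq C_0\,k\log\frac{2Nk}\epsilon\qquad\text{and}\qquad r\geq C_0\,\epsilon^{-15}\,b^2\ell^4\log^3(2b).
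\end{equation}
Then, for every $\mat H$ and every $(L,N,k)$-certified map $D$,
\begin{equation}\label{eq:Main}
    \Bigl|\,\|D(\mat H\vec x+\vec n)-\vec x\|_2-\|D(\mat H\tilde{\vec x}+\vec n)-\tilde{\vec x}\|_2\Bigr|\le\epsilon\,(1+L\|\mat H\|)\sqrt{\tr\boldsymbol\Sigma}.
\end{equation}
\end{theorem}
For fixed $k$ and $\epsilon$, condition \eqref{eq:Hyp} asks that the relative amplitude $b/\sqrt r$ be polylogarithmically small, with exceptions that are polynomially rare in $N$.
The dimension $p$ does not appear.
It can be much larger than $r$, in which case $\vec s$ can be far from Gaussian.
Indeed, \eqref{eq:Main} is false for general $1$-Lipschitz maps, as the proximal operators in Section~\ref{sec:Sparsity} show.

\subsection{A Signed Coupling}
If $\vec s$ and $\vec g$ could be coupled to be close, then \eqref{eq:Main} would follow from the Lipschitz bound.
Such a coupling need not exist, and we use a signed one instead.
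Fix $0<\tau\le1/2$ and set $h=(1-\tau)/r$.
Let $\vec g_0,\dots,\vec g_r$ be independent standard Gaussian vectors, independent of $\bxi=(\bxi_1,\dots,\bxi_r)$, and define
\begin{equation}\label{eq:Coupling}
    \vec g=\sqrt\tau\,\vec g_0+\sqrt h\sum_{l=1}^r\vec g_l,\qquad\Lambda=\prod_{l=1}^r(1+\bxi_l^T\vec g_l),\qquad\pE[\,\cdot\,]=\E[\Lambda\,\cdot\,].
\end{equation}
Since $\Lambda\in L^2$, the functional $\pE$ is defined on $L^2$.
It agrees with $\E$ on functions of $\vec g$ alone and on functions of $\bxi$ alone.
For a function $a$ of polynomial growth, we set $Ta=\E[a(\vec g)\Lambda\mid\bxi]$ and write $\|a\|_q=\|a(\vec g)\|_q$.
The operator $T$ maps $1$ to $1$ and $\vec g$ to $\sqrt{1-\tau}\,\vec s$.

We factor $T$ with the commuting convolution operators
\begin{equation*}
    P_tf(\vec y)=\E f(\vec y+\sqrt t\,\vec g_0),\qquad M_lf(\vec y)=\E\bigl[f(\vec y+\sqrt h\,\vec g_l)(1+\bxi_l^T\vec g_l)\mid\bxi\bigr],
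\end{equation*}
as $Ta=(M_r\cdots M_1P_\tau a)(\vec 0)$.
Gaussian integration by parts gives $M_l=(1+\sqrt h\,\bxi_l^T\boldsymbol\nabla)P_h$.
As $\bxi_l$ has mean zero and covariance $\mat I$, Bessel's and Jensen's inequalities give
\begin{equation}\label{eq:Bessel}
    \E_{\bxi_l}(M_lf)^2\le P_h(f^2),\qquad(P_tf)^2\le P_t(f^2)
\end{equation}
for every $f$ that does not depend on $\bxi_l$.
In particular, $\|Ta\|_2\le\|a\|_2$.

\subsection{Almost Positivity}
We now show that $T$ nearly preserves nonnegativity.
A plain replacement argument would give an error that decays like a power of $r$, which is useless after summation over $N$ kernels.
To reach an error $\e^{-\ell/4}$, we bound the error of each replacement by the defect of positivity at a slightly lower level of smoothing, and then iterate over the levels.

We need the Ornstein--Uhlenbeck operator $U_z=\sum_jz^j\Pi_j$, $|z|\le1$, where $\Pi_j$ projects onto the Hermite polynomials of degree $j$.
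For real $\rho$, it satisfies $U_\rho f(\vec y)=P_{1-\rho^2}f(\rho\vec y)$.
Nelson's hypercontractive inequality states that $\|U_\rho f\|_q\le\|f\|_2$ for $q\geq2$ and $\rho^2\le1/(q-1)$, see \cite[Chapter~11]{ODon2014}.
The first lemma follows the complex-analytic approach to heat smoothing in \cite{MenNao2014,EskIva2020}.

\begin{lemma}\label{lm:Poly}
Let $|a|\le1$, $\rho=\sqrt{1-\tau/2}$, and $Q\in\mathbb N$.
There is a polynomial $q$ of degree less than $Q$ with $\|U_\rho a-q\|_3\le\exp(-\tau^{3/2}Q/12)$.
\end{lemma}
\begin{proof}
The operator $U_{\tanh w}$ is a contraction on $L^2$ for $|\mathrm{Im}\,w|\le\pi/4$ and a contraction on $L^\infty$ for real $w$.
By Stein's interpolation theorem for analytic families \cite{Ste1956}, it is a contraction on $L^{\pi/(2|\mathrm{Im}\,w|)}$ in between.
Hence, $\|U_{\tanh w}a\|_3\le1$ on the strip $|\mathrm{Im}\,w|<\pi/6$.

By duality, it suffices to bound $\E[\omega\,U_\rho a]$ for every $\omega$ with $\|\omega\|_{3/2}\le1$ that annihilates the polynomials of degree less than $Q$.
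The function $\Theta(w)=\E[\omega\,U_{\tanh w}a]$ is bounded by $1$ on the strip.
It is the uniform limit of the analytic functions $\sum_j\tanh^j(w)\,\E[\omega_n\Pi_ja]$, where the $\omega_n$ are bounded and tend to $\omega$ in $L^{3/2}$.
Thus, $\Theta$ is analytic and vanishes to order $Q$ at $0$.
Since $w\mapsto\tanh(3w/2)$ maps the strip conformally onto the unit disc, the Schwarz lemma gives $|\Theta(w)|\le|\tanh(3w/2)|^Q$.
For the real $w$ with $\tanh w=\rho$, we have $\e^{-2w}=(1-\rho^2)/(1+\rho)^2\geq\tau/8$.
Therefore, $\tanh(3w/2)\le\exp(-2\e^{-3w})\le\exp(-\tau^{3/2}/12)$.
\end{proof}

The second lemma is a vector version of Bonami's lemma, see \cite[Chapter~9]{ODon2014}.
\begin{lemma}\label{lm:Bonami}
Assume \eqref{eq:Diffuse}. Let $f$ be a polynomial of degree at most $Q$ in $\bxi_1,\dots,\bxi_l$ and an independent Gaussian vector, and let $f$ be affine in each $\bxi_i$.
Then $\|f\|_4\le(2\sqrt b)^Q\|f\|_2$.
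\end{lemma}
\begin{proof}
We use induction on $l$. The case $l=0$ follows from Nelson's inequality.
Set $\Gamma=2\sqrt b$ and write $f=f_0+\vec f_1^T\bxi_l$, where the entries of $\vec f_1$ have degree at most $Q-1$.
The induction hypothesis and Minkowski's inequality give $\|f_0\|_4\le\Gamma^Q\|f_0\|_2$ and $\|\vec f_1\|_4\le\Gamma^{Q-1}\|\vec f_1\|_2$.
With $4|s||t|^3\le2s^2t^2+2t^4$ and \eqref{eq:Moments}, we get
\begin{equation*}
    \E f^4\le\E\bigl[f_0^4+8f_0^2\|\vec f_1\|^2+6b^2\|\vec f_1\|^4\bigr]\le\Gamma^{4Q}\bigl(\|f_0\|_2^2+\|\vec f_1\|_2^2\bigr)^2=\Gamma^{4Q}\|f\|_2^4.\qedhere
\end{equation*}
\end{proof}

The third lemma is the replacement step.
We measure defects with the convex function
\begin{equation*}
    \phi(t)=\dist(t,[0,1])^3=t_-^3+(1-t)_-^3.
\end{equation*}
\begin{lemma}\label{lm:Step}
There is an absolute $c_0>0$ such that the following holds under \eqref{eq:Diffuse}.
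Let $f$ have polynomial growth and let $0<\rho\le c_0/(b\sqrt\ell)$.
Set $u=U_\rho f(\vec g)$, $u_0=\E u$, and $\vec u_1=\E[u\vec g]$.
Then, for every $l$,
\begin{equation}\label{eq:Step}
    \E\phi(u_0+\vec u_1^T\bxi_l)\le\E\phi(u)+Cb\rho^3\ell^{3/2}\bigl(\E\phi(f(\vec g))+\e^{-\ell}\bigr).
\end{equation}
\end{lemma}
\begin{proof}
Write $\vec u_1=u_1\bth$ with a unit vector $\bth$, and set $\zeta=\bth^T\bxi_l$ and $Z=\bth^T\vec g$.
Conditioning on $Z$ commutes with $U_\rho$, preserves $u_0$ and $u_1$, and can only decrease the right-hand side of \eqref{eq:Step}.
Hence, we may assume that $f$ is a function of the scalar $Z$.
It suffices to prove \eqref{eq:Step} with $t_-^3$ in place of $\phi(t)$ in the first two expectations, because we can add the same bound for $1-f$.

Let $\eta=(\E\phi(f))^{1/3}+\e^{-\ell}$.
Let $f_0$ equal the clipping of $f$ to $[0,1]$ on $\{|Z|\le2\sqrt\ell\}$, and zero elsewhere.
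Since $\mathbb P(|Z|>2\sqrt\ell)\le\e^{-2\ell}$, we have $\|f-f_0\|_2\le\eta$, and so $0\le\E f_0\le\min(1,u_0+\eta)$.
Set $\lambda=\sqrt2\rho$.
For $|t|\le2\sqrt\ell$ and small $c_0$, the Mehler kernel $m_\lambda$ of $U_\lambda$ satisfies
\begin{equation*}
    \|m_\lambda(\cdot,t)-1\|_2^2=(1-\lambda^4)^{-1/2}\exp\Bigl(\frac{\lambda^2t^2}{1+\lambda^2}\Bigr)-1\le C\lambda^2\ell.
\end{equation*}
Minkowski's inequality then gives $\|U_\lambda f_0-\E f_0\|_2\le C\lambda\sqrt\ell\,\E f_0$.
Moreover, $U_\lambda$ has norm $\lambda$ on centered functions in $L^2$.
With Nelson's inequality, we obtain
\begin{equation}\label{eq:Osc}
    |u_1|\le\|u-u_0\|_3\le\|U_\lambda f-u_0\|_2\le C_1\rho\sqrt\ell\,(\E f_0+\eta)
\end{equation}
for an absolute $C_1$. We take $c_0\le1/(3C_1)$ and distinguish two cases.

Suppose that $u_0\geq\eta$.
Then $\E f_0+\eta\le3u_0$, and \eqref{eq:Osc} gives $b|u_1|\le u_0$.
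Thus, $u_0+u_1\zeta$ can be negative only if $|\zeta|>b$.
By \eqref{eq:Diffuse} and \eqref{eq:Osc},
\begin{equation*}
    \E(u_0+u_1\zeta)_-^3\le|u_1|^3\e^{-\ell}\le C\rho^3\ell^{3/2}(1+\eta)^3\e^{-\ell}.
\end{equation*}

Suppose that $u_0<\eta$.
Then $\E f_0+\eta\le3\eta$.
The second-order Taylor polynomial of $t_-^3$ at $u_0$ has error at most $|t-u_0|^3$ and a nonnegative quadratic coefficient.
The variables $u_0+u_1\zeta$ and $u$ have the same mean, and the variance $u_1^2$ of the first is at most that of the second.
By \eqref{eq:Moments} and \eqref{eq:Osc},
\begin{equation*}
    \E(u_0+u_1\zeta)_-^3-\E u_-^3\le2b|u_1|^3+\|u-u_0\|_3^3\le Cb\rho^3\ell^{3/2}\eta^3.
\end{equation*}
In both cases, the claim follows from $\eta^3\le4(\E\phi(f)+\e^{-\ell})$.
\end{proof}

\begin{proposition}\label{pr:Pos}
Let the atoms be $(b,\ell)$-diffuse with $r\geq C_2\tau^{-15/2}b^2\ell^4\log^3(2b)$, where $C_2$ is a sufficiently large absolute constant.
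Then
\begin{equation}\label{eq:Pos1}
    \|(Ta)_-\|_2\le4\e^{-\ell/4}\qquad\text{whenever }0\le a\le1.
\end{equation}
For every $a\geq0$ of polynomial growth,
\begin{equation}\label{eq:Pos2}
    \|(Ta)_-\|_2\le4\e^{-\ell/8}\|a\|_4.
\end{equation}
\end{proposition}
\begin{proof}
Let $0\le a\le1$ and set
\begin{equation*}
    Q=\lceil12\,\ell\,\tau^{-3/2}\rceil,\qquad I=\lceil3Q\log(2\sqrt b)+\ell\rceil,\qquad\delta=\frac\tau{2I}.
\end{equation*}
Note that $\ell\le I\le C\ell\tau^{-3/2}\log(2b)$.
For $0\le l\le r$ and $0\le i\le I$, let $\vec y_{l,i}$ be a centered Gaussian vector, independent of $\bxi$, with covariance $(1-\tau/2-lh-i\delta)\mat I$.
In particular, $\vec y_{r,I}=\vec 0$.
After a rescaling, Lemma~\ref{lm:Poly} provides a polynomial $q$ of degree less than $Q$ with
\begin{equation}\label{eq:Approx}
    \|(P_{\tau/2}a-q)(\vec y_{0,0})\|_3\le\e^{-\ell}.
\end{equation}
We define
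\begin{equation*}
    f_{l,i}=P_{i\delta}M_l\cdots M_1q,\qquad E(l,i)=\E\phi\bigl(f_{l,i}(\vec y_{l,i})\bigr)+\e^{-\ell}.
\end{equation*}

\emph{Boundary values.}
Since $P_{\tau/2}a$ takes values in $[0,1]$, Jensen's inequality and \eqref{eq:Approx} give $E(0,i)\le2\e^{-\ell}$.
Next, $f_{l,0}(\vec y)$ is a polynomial of degree less than $Q$ in $(\bxi_1,\dots,\bxi_l,\vec y)$, because each factor $\bxi_i$ comes with a derivative, and it is affine in each $\bxi_i$.
By \eqref{eq:Bessel} and \eqref{eq:Approx}, we have $\|f_{l,0}(\vec y_{l,0})\|_2\le2$.
Lemma~\ref{lm:Bonami} and $\phi(t)\le|t|^3$ yield $E(l,0)\le9(2\sqrt b)^{3Q}\le9\e^{I-\ell}$.

\emph{Recursion.}
Let $l<r$ and $i\geq1$, and condition on $\bxi_1,\dots,\bxi_l$ and on $\vec y=\vec y_{l+1,i}$.
We apply Lemma~\ref{lm:Step} with
\begin{equation*}
    f=f_{l,i-1}\bigl(\vec y+\sqrt{h+\delta}\,\cdot\bigr),\qquad\rho^2=\frac h{h+\delta}\le\frac{2I}{\tau r}.
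\end{equation*}
This is allowed because $\rho^2b^2\ell\le Cb^2\ell^2\tau^{-5/2}\log(2b)/r\le c_0^2$ for large $C_2$.
Here, $u=f_{l,i}(\vec y+\sqrt h\,\vec g)$ and $u_0+\vec u_1^T\bxi_{l+1}=f_{l+1,i}(\vec y)$.
The vectors $\vec y+\sqrt h\,\vec g$ and $\vec y+\sqrt{h+\delta}\,\vec g$ have the laws of $\vec y_{l,i}$ and $\vec y_{l,i-1}$, respectively.
Averaging \eqref{eq:Step} therefore gives
\begin{equation}\label{eq:Recursion}
    E(l+1,i)\le E(l,i)+\vartheta\,E(l,i-1),\qquad\vartheta=Cb\rho^3\ell^{3/2}.
\end{equation}
For large $C_2$, we have $r\vartheta\le Cb\ell^3\tau^{-15/4}\log^{3/2}(2b)/\sqrt r\le\ell/8$.

\emph{Iteration.}
From \eqref{eq:Recursion}, we get $E(l,i)\le E(0,i)+\vartheta\sum_{l'<l}E(l',i-1)$.
We use this $I$ times, together with $\binom rI\vartheta^I\le(\e r\vartheta/I)^I\le(\e/8)^I\le\e^{-I}$, to find
\begin{equation*}
    E(r,I)\le2\e^{-\ell}\sum_{j<I}\binom rj\vartheta^j+9\e^{I-\ell}\binom rI\vartheta^I\le2\e^{-7\ell/8}+9\e^{-\ell}.
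\end{equation*}
Hence, $\|f_{r,I}(\vec 0)_-\|_2\le E(r,I)^{1/3}\le3\e^{-\ell/4}$.
By \eqref{eq:Bessel} and \eqref{eq:Approx}, we also have $\|Ta-f_{r,I}(\vec 0)\|_2\le\e^{-\ell}$.
This proves \eqref{eq:Pos1}.

For \eqref{eq:Pos2}, let $\|a\|_4=1$ and $t>0$.
As $0\le a-\min(a,t)\le a^2/t$, we get $\|(Ta)_-\|_2\le4t\e^{-\ell/4}+1/t$.
We choose $t=\e^{\ell/8}/2$.
\end{proof}

\subsection{From Kernels to Reconstruction Errors}
\begin{lemma}\label{lm:Kernel}
Under the assumptions of Proposition~\ref{pr:Pos}, let $\kappa$ be a $k$-kernel on $\R^p\times\R^p$ with $\kappa(\vec u,\vec v)\le\|\mat B(\vec u-\vec v)\|^2$ for some matrix $\mat B$.
Then
\begin{equation*}
    \pE\,\kappa(\vec g,\vec s)\geq-77\sqrt k\,\e^{-\ell/(16k)}\|\mat B\|_F^2.
\end{equation*}
\end{lemma}
\begin{proof}
Let $\omega(\vec v)=\|\kappa(\cdot,\vec v)\|_4$.
For unit vectors $\bth$, we have $\E(\bth^T\vec g)^8=105$ and $\E(\bth^T\vec s)^4\le3+2b^2/r\le4$.
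We use $\kappa(\vec u,\vec v)\le2\|\mat B\vec u\|^2+2\|\mat B\vec v\|^2$ and Minkowski's inequality over the rows of $\mat B$.
This gives $\|\omega(\vec s)\|_2\le2(105^{1/4}+2)\|\mat B\|_F^2\le11\|\mat B\|_F^2$.

The functions $\kappa(\cdot,\vec v)$ span a subspace $V$ of $L^4$ of dimension at most $k$.
Define the random variable $\Omega=\sup\{|Ta|\colon a\in V,\ \|a\|_2\le1\}$.
For an orthonormal basis $(a_i)$ of $V$, we have $\Omega^2=\sum_i(Ta_i)^2$, so that $\|\Omega\|_2\le\sqrt k$.
Set $\eta=3\e^{-\ell/(8k)}$, and note that $\pE\,\kappa(\vec g,\vec s)=\E[(T\kappa(\cdot,\vec s))(\bxi)]$.
If $\eta>1$, then the claim follows from $|T\kappa(\cdot,\vec s)|\le\omega(\vec s)\Omega$.

Otherwise, the set $\{a\in V\colon a\geq0,\ \|a\|_4=1\}$ contains an $\eta$-net $\mathcal A$ for the $L^4$ norm with at most $(3/\eta)^k=\e^{\ell/8}$ elements.
For every value of $\bxi$, approximating $\kappa(\cdot,\vec s)/\omega(\vec s)$ from $\mathcal A$ gives
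\begin{equation*}
    (T\kappa(\cdot,\vec s))(\bxi)\geq-\omega(\vec s)\Bigl(\max_{a\in\mathcal A}(Ta)_-+\eta\Omega\Bigr).
\end{equation*}
By \eqref{eq:Pos2}, the bracket has $L^2$ norm at most $4\e^{-\ell/8}|\mathcal A|^{1/2}+\eta\sqrt k\le7\sqrt k\,\e^{-\ell/(16k)}$.
The Cauchy--Schwarz inequality concludes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:Main}]
Take $\tau=\epsilon^2/4$. For large $C_0$, Proposition~\ref{pr:Pos} applies by \eqref{eq:Hyp}.
For Lipschitz vector-valued functions $\vec a=\vec a(\vec g)$ and $\vec a'=\vec a'(\vec s)$, set
\begin{equation}\label{eq:Semi}
    [\vec a,\vec a']^2=\pE\|\vec a-\vec a'\|^2=\|\vec a\|_2^2-2\E[(T\vec a)^T\vec a']+\|\vec a'\|_2^2\geq\bigl(\|\vec a\|_2-\|\vec a'\|_2\bigr)^2.
\end{equation}
The inequality holds because $T$ is a contraction.
As the root of a nonnegative quadratic form, $[\cdot,\cdot]$ is a seminorm on pairs.
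For every matrix $\mat B$,
\begin{equation}\label{eq:Lin}
    [\mat B\vec g,\mat B\vec s]^2=2(1-\sqrt{1-\tau})\|\mat B\|_F^2\le\frac{\epsilon^2}2\|\mat B\|_F^2.
\end{equation}

Now fix $(\vec x_0,\vec n)$, and let $\vec y=\mat H\vec x+\vec n$, $\tilde{\vec y}=\mat H\tilde{\vec x}+\vec n$, and $\mat B=L\mat H\mat A$.
By \eqref{eq:Cert}, each $\kappa_j(\tilde{\vec y},\vec y)$ is a $k$-kernel in $(\vec g,\vec s)$ that is bounded by $\|\mat B(\vec g-\vec s)\|^2$.
We apply $\pE$ to \eqref{eq:Cert}.
With \eqref{eq:Lin}, Lemma~\ref{lm:Kernel}, and \eqref{eq:Hyp}, we obtain
\begin{equation}\label{eq:SumKernels}
    [D(\tilde{\vec y}),D(\vec y)]^2\le\Bigl(\frac{\epsilon^2}2+77N\sqrt k\,\e^{-\ell/(16k)}\Bigr)\|\mat B\|_F^2\le\epsilon^2L^2\|\mat H\|^2\tr\boldsymbol\Sigma.
\end{equation}
Moreover, $[\tilde{\vec x},\vec x]^2\le\epsilon^2\tr\boldsymbol\Sigma$ by \eqref{eq:Lin}.
The triangle inequality and \eqref{eq:Semi}, applied to the pair $(D(\tilde{\vec y})-\tilde{\vec x},D(\vec y)-\vec x)$, give \eqref{eq:Main} conditionally on $(\vec x_0,\vec n)$.
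The triangle inequality in $L^2$ removes the conditioning.
\end{proof}

\begin{remark}\label{rk:Weighted}
The number $N$ is used only in \eqref{eq:SumKernels}.
If $\kappa_j(\vec y,\vec y')\le c_jL^2\|\vec y-\vec y'\|^2$, then $N$ can be replaced in \eqref{eq:Hyp} by $\max(1,\sum_jc_j)$.
\end{remark}

\section{Limits of Provably Convex Denoisers}\label{sec:Denoising}
In this section, $\vec y=\vec x+\vec n$, where $\vec n\sim\mathcal N(\vec 0,\sigma^2\mat I)$ is independent of $\vec x_0$ and of the atoms.

\subsection{Comparison with the Wiener Filter}
The WCRR objective is convex but need not be strongly convex, so its minimizer comes with no Lipschitz bound.
The next result does not need one.
We write $\mmse(\tilde{\vec x},\sigma)$ for the smallest mean-square error with which $\tilde{\vec x}$ can be estimated in white Gaussian noise of level $\sigma$.

\begin{theorem}\label{thm:Wiener}
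Let $F=R+\frac12\|\cdot\|^2$ be an $(N,K)$-energy, and let $\hat{\vec x}$ be any measurable choice of a minimizer in \eqref{eq:VarProb} with $\mat H=\mat I$.
Let the atoms be $(b,\ell)$-diffuse, and assume \eqref{eq:Hyp} with $k=2K+2$ and with $N+d$ in place of $N$.
Then
\begin{equation}\label{eq:MMSE}
    \|\hat{\vec x}-\vec x\|_2\geq\mmse\Bigl(\tilde{\vec x},\frac\sigma{1+\sqrt\epsilon}\Bigr)^{1/2}-3\sqrt{\epsilon\tr\boldsymbol\Sigma}.
\end{equation}
If $\vec x_0$ is deterministic, then
\begin{equation}\label{eq:Wiener}
    \|\hat{\vec x}-\vec x\|_2\geq\sqrt{\mathcal W(\sigma)}-4\sqrt{\epsilon\tr\boldsymbol\Sigma},
\end{equation}
where $\mathcal W(\sigma)=\tr\bigl(\sigma^2\boldsymbol\Sigma(\boldsymbol\Sigma+\sigma^2\mat I)^{-1}\bigr)$ is the mean-square error of the Wiener filter.
\end{theorem}
\begin{proof}
Let $\alpha=\sqrt\epsilon$, and let $\vec x_\alpha$ minimize the denoising objective plus $\frac\alpha2\|\cdot-\vec x\|^2$.
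Comparing its value with that of $\hat{\vec x}$ shows that $\|\vec x_\alpha-\vec x\|\le\|\hat{\vec x}-\vec x\|$.
On the other hand, $\vec x_\alpha=D_\alpha((1+\alpha)\vec x+\vec n)$ with $D_\alpha$ from \eqref{eq:Dalpha}.
We apply Proposition~\ref{pr:EnergyCert} and Theorem~\ref{thm:Main} with $\mat H=(1+\alpha)\mat I$ and $L=1/\alpha$, for which $\epsilon(1+L\|\mat H\|)\le3\sqrt\epsilon$.
This gives \eqref{eq:MMSE}, because $D_\alpha((1+\alpha)\tilde{\vec x}+\vec n)$ is an estimator of $\tilde{\vec x}$ from an observation at the noise level $\sigma/(1+\alpha)$.

For deterministic $\vec x_0$, the vector $\tilde{\vec x}$ is Gaussian, and its minimal error at that level is $\mathcal W(\sigma/(1+\alpha))\geq(1-\alpha)^2\mathcal W(\sigma)$.
As $\mathcal W(\sigma)\le\tr\boldsymbol\Sigma$, we obtain \eqref{eq:Wiener}.
\end{proof}
The leading term in \eqref{eq:Wiener} is exact, since the Wiener filter is the denoiser of a $(d,1)$-energy.
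Depth, learned activations, and hidden variables bring no gain over it in this regime.

\begin{remark}\label{rk:Stiff}
For a WCRR, more channels do not help unless the profiles also become steeper.
In \eqref{eq:EnergyCert}, the kernel of the ridge $\vec w_j$ is at most $2\alpha^{-1}(\mu+1)\|\vec w_j\|^2\|\Delta\vec x\|^2$, and $\sum_j\|\vec w_j\|^2\le d$.
By Remark~\ref{rk:Weighted}, Theorem~\ref{thm:Wiener} holds for every $N_C$ if $N+d$ is replaced by $2d+2(\mu+1)d/\sqrt\epsilon$.
\end{remark}

\subsection{Necessity of Sparse Filter Responses}\label{sec:Sparsity}
Theorem~\ref{thm:Wiener} can be read as a converse to the sparsity interpretation in \cite{GNU2024}.
If a WCRR beats the Wiener filter by a fixed margin on a superposition of sufficiently many atoms, then \eqref{eq:Diffuse} fails with $\ell$ of the order $\log(N_Cd)$.
In other words, there is a linear filter in whose response single atoms stand out, with a tail weight that is at least inverse polynomial in $N_Cd$.
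We quantify this in two examples.
In both, $\vec x_0=\vec 0$, $\mat A=\mat I$, and $\sigma$ is fixed, so that $\mathcal W(\sigma)=\sigma^2d/(1+\sigma^2)$.

For comparison, we use a standard bound.
Let $R$ be a norm with dual norm $R^\circ$, and let $\vec e=\prox_R(\vec y)-\vec x$.
The optimality condition gives $\|\vec e\|^2\le\vec n^T\vec e+R(\vec x)-R(\vec x+\vec e)$.
Thus, $\|\vec e\|^2\le2R(\vec x)$ if $R^\circ(\vec n)\le1$, and $\|\vec e\|^2\le\|\vec n\|^2+2R(\vec x)$ in any case.
It follows that
\begin{equation}\label{eq:Slow}
    \|\prox_R(\vec y)-\vec x\|_2^2\le2\,\E R(\vec x)+\sqrt3\,\sigma^2d\;\mathbb P(R^\circ(\vec n)>1)^{1/2}.
\end{equation}

\paragraph{Incoherent Dictionaries}
Let $\vec a_1,\dots,\vec a_M\in\R^d$ be unit vectors with
\begin{equation}\label{eq:Frame}
    \sum_j\vec a_j\vec a_j^T=\frac Md\mat I,\qquad\max_{i\neq j}|\vec a_i^T\vec a_j|\le(\log M)^{-10}.
\end{equation}
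Let the $\bxi_l$ be uniform on $\{\pm\sqrt d\,\vec a_j\}$, and let $r=\lceil d/\log^2M\rceil$.
Then $\vec x$ is $r$-sparse in the dictionary.

\begin{corollary}\label{cor:Dict}
For every $K$, there is $c>0$ such that the following holds as $d\to\infty$, for all dictionaries \eqref{eq:Frame} with $M\geq d^{1/c}$.
\begin{enumerate}
    \item The denoiser of every $(N,K)$-energy with $N\le M^c$ has mean-square error at least $(1-o(1))\,\sigma^2d/(1+\sigma^2)$.
    \item The denoiser of some $(M+2d,1)$-energy has mean-square error $o(d)$.
\end{enumerate}
\end{corollary}
\begin{proof}
Take $c=\min(1/3,1/(8C_0k))$ with $k=2K+2$, and set $\nu=(\log M)^{-10}$.
From \eqref{eq:Frame}, we get $M/d\le1+M\nu^2$, so that $\nu^2\geq1/(2d)$ and $b=\sqrt{2\nu d}\geq1$.
Fix a unit vector $\bth$, and let $J$ be the set of indices with $(\bth^T\vec a_j)^2>2\nu$.
The Gram matrix of these atoms has norm at most $1+\nu|J|$. Hence,
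\begin{equation*}
    2\nu|J|\le\sum_{j\in J}(\bth^T\vec a_j)^2\le1+\nu|J|,
\end{equation*}
and the sum is at most $2$.
The left-hand side of \eqref{eq:Diffuse} is therefore at most $2d^2/M\le M^{-1/4}$ for large $d$.
The atoms are $(b,\frac14\log M)$-diffuse, with $r\geq\frac12b^2\log^8M$ and $\log(2b)\le\log M$.
For every fixed $\epsilon$, the assumptions of Theorem~\ref{thm:Wiener} thus hold for large $d$, which proves i).

For ii), let $R$ be $2\sigma\sqrt{\log M}$ times the synthesis penalty.
Then $\mathbb P(R^\circ(\vec n)>1)\le1/M$.
Since $\log M\le(2d)^{1/20}$, we also have $R(\vec x)\le2\sigma\sqrt{rd\log M}=o(d)$, and \eqref{eq:Slow} applies.
\end{proof}
Up to a power, a provably convex model must be as large as the list of all atoms.
This is not a counting argument, and it applies to dictionaries with a very short description.
For example, let $d$ be a power of two and consider the binary chirps $d^{-1/2}(-1)^{\mathrm{Tr}(c_1t+c_2t^3+\dots+c_Qt^{2Q-1})}$, with $t,c_i\in\mathbb F_d$ and $Q$ fixed.
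They form a union of orthonormal bases with $M=d^Q$ and coherence at most $(2Q-2)/\sqrt d$ \cite{CarUch1957}.

\paragraph{Self-Similar Images}
Let $d=n^2$, and arrange $n$ disjoint patches of $n$ pixels as the columns of a matrix.
Non-local denoisers assume that such a matrix has low rank \cite{Gu2014}.
We take $\bxi_l=\vec u_l\vec v_l^T$ with independent standard Gaussian $\vec u_l,\vec v_l\in\R^n$, so that $\vec x$ has rank at most $r$.

\begin{corollary}\label{cor:Rank}
Let $r\to\infty$ with $r\le n$.
The denoiser of every $(N,K)$-energy with $K\log(N+d)\le r^{1/7}$ has mean-square error at least $(1-o(1))\,\sigma^2d/(1+\sigma^2)$.
In contrast, the nuclear-norm penalty $R=3\sigma\sqrt n\,\|\cdot\|_*$ yields an error of at most $6\sigma\sqrt{r/n}\,d+o(1)$.
\end{corollary}
\begin{proof}
If $\bth$ has the singular values $\theta_i$ with $\sum_i\theta_i^2=1$, then
\begin{equation*}
    \E\exp(\pm\bth^T\bxi_l/2)=\prod_i(1-\theta_i^2/4)^{-1/2}\le2/\sqrt3.
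\end{equation*}
Hence, the atoms are $(C\ell,\ell)$-diffuse for every $\ell\geq1$.
With $\ell=r^{1/7}\log^2r$, the assumptions of Theorem~\ref{thm:Wiener} hold for every fixed $\epsilon$ and large $r$.
The upper bound follows from \eqref{eq:Slow}, from $\E\|\vec x\|_*\le\sqrt r\,n$, and from the fact that the spectral norm of $\vec n$ exceeds $3\sigma\sqrt n$ with probability at most $\e^{-n/2}$ \cite{DavSza2001}.
\end{proof}

\subsection{Role of the Certificate}
By Corollary~\ref{cor:Rank}, convexity is not the obstruction.
Neither is the ridge architecture, even in combination with convexity.
\begin{proposition}\label{pr:Uncert}
In the low-rank model, fix $0<\beta<1$ and let $r=\lceil\beta n\rceil$.
There is an integer $Q=Q(\beta,\sigma)$ such that, for all large $n$, some convex $R$ that is a sum of at most $(d+1)^Q$ ridge functions has mean-square error at most $7\sigma\sqrt\beta\,d$.
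\end{proposition}
\begin{proof}
Given $\eta,B>0$, choose an even convex polynomial $\pi$ with $|\pi(t)-3|t||\le\eta$ on $[-B,B]$.
It is obtained by smoothing $3|t|$, approximating the second derivative by a nonnegative even polynomial, and integrating twice.
Let $Q$ be its degree, and set $R(\vec x)=\sigma^2n\sum_i\pi(s_i(\vec x)/(\sigma\sqrt n))$, where the $s_i$ are the singular values.
As $\pi$ is even, $R$ is a polynomial of degree $Q$ in $\vec x$.
Powers of linear forms span the polynomials, so $R$ is a sum of at most $(d+1)^Q$ ridge functions.
By \cite{Lew1995}, $R$ is convex, and $\prox_R$ applies $\prox_\pi$ to the scaled singular values $t_i=s_i(\vec y)/(\sigma\sqrt n)$.

Both $\prox_\pi(t)$ and $\prox_{3|\cdot|}(t)$ lie in $[0,t]$ for $t\geq0$.
Their squared difference is at most $2\eta$ for $t\le B$, by strong convexity, and at most $t^4/B^2$ for $t>B$.
Hence, the mean-square distance between $\prox_R(\vec y)$ and the nuclear-norm estimate is at most $\sigma^2d\,(2\eta+B^{-2}\E\max_it_i^4)$.
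The last expectation is bounded in terms of $\beta$ and $\sigma$, because $\vec x=\mat U\mat V^T/\sqrt r$ with Gaussian $n\times r$ factors.
We choose $\eta$ small and $B$ large, and use Corollary~\ref{cor:Rank}.
\end{proof}
For small $\beta$, polynomially many ridges with unconstrained profiles thus beat the Wiener filter by any prescribed factor, with a convex objective.
Under the constraints in \eqref{eq:WCRR}, any fixed gain requires both $N_C$ and $\mu$ to be at least $\exp(cn^{1/7})$ for some $c=c(\beta)>0$, by Corollary~\ref{cor:Rank} and Remark~\ref{rk:Stiff}.

\section{Extension to General Measurement Operators}\label{sec:Inverse}
Theorem~\ref{thm:Main} holds for every $\mat H$.
Suppose that $\vec x_0$ is deterministic and that $\vec n$ is Gaussian.
Then the best estimator of $\tilde{\vec x}$ is affine, and its mean-square error $\mathcal W_{\mat H}$ is also that of the best affine estimator of $\vec x$.
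Under the assumptions of the theorem, every $(L,N,k)$-certified method therefore satisfies
\begin{equation}\label{eq:LMMSE}
    \|D(\mat H\vec x+\vec n)-\vec x\|_2\geq\sqrt{\mathcal W_{\mat H}}-\epsilon\,(1+L\|\mat H\|)\sqrt{\tr\boldsymbol\Sigma}.
\end{equation}
It remains to identify $L$ and $N$ for the usual schemes.

\paragraph{Strongly Convex Objectives}
Suppose that $\frac12\|\mat H\cdot\|^2+R-\frac\alpha2\|\cdot\|^2$ is an $(N,K)$-energy for some $\alpha>0$.
Then the solution of \eqref{eq:VarProb} is $D_\alpha(\mat H^T\vec y)$.
By Proposition~\ref{pr:EnergyCert} and Lemma~\ref{lm:Calculus}, this map is $(\|\mat H\|/\alpha,N+d+m,2K+2)$-certified.

\paragraph{Non-Convex Objectives}
For ill-posed problems, the WCRR is used in \cite{GNU2024} through the objective $\mathcal J(\vec x)=\frac12\|\mat H\vec x-\vec y\|^2+\lambda R(\vec x)$, which is in general not convex.
\begin{proposition}\label{pr:GD}
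Let $R$ satisfy \eqref{eq:WCRR}, and let $\mat H\neq\mat 0$, $\lambda>0$, and $0<\gamma\le1/(\|\mat H\|^2+\lambda\mu)$.
The map that sends $\vec y$ to the $t$-th iterate of gradient descent on $\mathcal J$, with stepsize $\gamma$ and zero initialization, is $(L,N,4)$-certified with
\begin{equation*}
    L=\frac{\|\mat H\|}\lambda\bigl((1+\gamma\lambda)^t-1\bigr),\qquad N=t\bigl((2N_C+3)d+m\bigr).
\end{equation*}
\end{proposition}
\begin{proof}
Let $\mat B$ be obtained by stacking $(\mat H^T\mat H+\lambda(\mat I-\mat W^T\mat W))^{1/2}$ and $\sqrt{\lambda(\mu+1)}\,\mat W$.
Then $\mat H^T\mat H\vec x+\lambda(\boldsymbol\nabla R(\vec x)+\vec x)=\mat B^T\boldsymbol\chi(\mat B\vec x)$, where $\boldsymbol\chi$ acts pointwise with slopes in $[0,1]$.
Set $a=1+\gamma\lambda$, so that $\gamma\|\mat B\|^2\le a$.
One step maps $\vec x$ to $\Psi(\vec x)+\gamma\mat H^T\vec y$ with $\Psi(\vec x)=a\vec x-\gamma\mat B^T\boldsymbol\chi(\mat B\vec x)$.
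With $\vec v=\mat B\vec x$, we have
\begin{equation*}
    a^2\|\Delta\vec x\|^2-\|\Delta\Psi\|^2=2a\gamma\sum_j\Delta\chi_j(\Delta v_j-\Delta\chi_j)+\gamma\,\Delta\boldsymbol\chi^T(2a\mat I-\gamma\mat B\mat B^T)\Delta\boldsymbol\chi.
\end{equation*}
Each term of the sum is a $4$-kernel, and the quadratic form is positive semidefinite.
Thus, $\Psi$ is $(a,2(N_C+1)d,4)$-certified.
The claim follows from Lemma~\ref{lm:Calculus} by induction on $t$, with $L_{t+1}=aL_t+\gamma\|\mat H\|$.
\end{proof}
Since $L\le\|\mat H\|(\e^{\lambda\gamma t}-1)/\lambda$, the stability constant is controlled by the elapsed time $\gamma t$, whatever the value of $\mu$.

\section{Conclusion}\label{sec:Conclusion}
We proved that certified reconstruction methods treat a superposition of diffuse atoms as if it were Gaussian.
For such images, a provably convex or provably stable method of moderate size does no better than linear estimation, although simple convex penalties can remove almost all of the noise.
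The result is consistent with the empirical findings that constrained training leads to sparsity priors and that depth brings little.
It also indicates a way around the obstruction: one needs building blocks, such as spectral functions of large patch matrices, whose convexity is not derived from inequalities in a few variables.

Three limitations remain.
The exponents in \eqref{eq:Hyp} are not optimized, and the bounds are not informative at the sizes used in practice.
The theorem concerns the model \eqref{eq:Model}, and we do not claim that it accounts for the gap measured on natural images.
Finally, for non-convex objectives, it covers gradient descent over a bounded time, but neither arbitrary critical points nor the restart rule of \cite{GNU2024}.

\end{document}
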